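# What an Evidential Probe Can Learn from One Sparse Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidential probes attach a Dirichlet distribution to the output of a frozen Graph Neural Network (GNN). Their training losses do not guarantee that this distribution has the right spread, and higher-order calibration methods, which do give such guarantees, require several independent labels per input. We show that edges can replace these repeated labels, and we determine the exact exchange rate. Consider one graph with $N$ nodes, bounded expected degrees and an unknown connection kernel, in which a fraction $\rho$ of the nodes carry one label each. Let $k$ be the largest integer with $N\rho^k\to\infty$. Under a visibility condition that covers the standard full-rank network models, the asymptotic minimax error for any continuous uncertainty measure equals the error of its best polynomial approximation of degree $k$. A probe on any frozen GNN attains this error, and no other procedure improves on it. In particular, total evidence becomes learnable just above $\sqrt N$ labels, whereas Shannon mutual information needs $N^{1-o(1)}$ in the worst case. We also give an explicit evidence loss with the optimal estimation rate and calibrated probabilities for left-out classes. For two communities, the $\sqrt N$ barrier ends at the Kesten–Stigum threshold.

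## 1 Introduction

A GNN that gives a transaction a 50% chance of being fraudulent can be right for two different reasons. The transaction may be inherently ambiguous, which is aleatoric uncertainty. Or the network may be unable to tell clearly fraudulent cases from clearly legitimate ones, which is epistemic uncertainty. Only in the second situation does further investigation help.

Evidential Deep Learning (EDL) expresses the difference through a distribution over class probabilities. Yu et al. (2025) proposed to obtain it without retraining. Their Evidential Probing Network (EPN) keeps the probabilities of a frozen GNN and learns one more number per node, the total evidence. They prove that the usual uncertainty cross-entropy loss can drive this number to infinity everywhere. They also prove that a regularizer restores the correct ranking of out-of-distribution (OOD) inputs in a well-separated Gaussian model. That model has no edges, and a ranking does not determine a value. So the basic question remains: can a probe learn the *correct* evidence from one graph with at most one label per node?

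Without edges it cannot. Among inputs that look alike, a fair coin and an equal mixture of two deterministic outcomes produce the same data. With edges, the labels near a node are indirect measurements of its own class probabilities. The difficulty is that these measurements pass through an unknown, possibly heterophilic channel, and each node has only a few of them.

This work makes four contributions. First, we construct one propagation rule that inverts the channel for all kernels at once, and use it to find the exact minimax error of uncertainty quantification for every diverging label budget (Theorem 1). Second, we identify what the approach learns with no visibility assumption. In contextual block models with informative features, any diverging number of labels then suffices (Theorem 2). Third, we give an explicit EPN loss whose target is the true evidence, with the optimal estimation rate (Theorem 3). Lastly, we locate the change in label complexity for two communities (Theorem 4) and derive the threshold for calibrated OOD probabilities (Corollary 1).

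## 2 Related Work

**Evidential deep learning.** EDL originates with Sensoy et al. (2018). Bengs et al. (2023) give non-existence results for proper second-order losses that compare a prediction with one label. Our loss uses tuples of labels and so falls outside that setting. Johnson et al. (2024) and Ahdritz et al. (2024) obtain provable uncertainty decompositions from two, respectively $k$, independent labels per input. We adopt their notion of ground truth. Ahdritz et al. also use polynomial approximation to pass from moments to entropies. Our advance over these works is to remove the repeated labels.

**Uncertainty quantification on graphs.** Stadler et al. (2021) propagate evidence, and Wu et al. (2023) propagate energy scores. Fuchsgruber et al. (2024) compute ground-truth uncertainties when the generating process is known. Meneghini et al. (2026) show that the population optima of existing graph EDL objectives are set by regularization or by the prior. They propose bootstrap ensembles, with empirical support. Their criterion is that uncertainty should vanish as a projective (for example, dense) graph grows. At bounded degree, uncertainty about a node persists, and the task is to estimate it.

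**Statistical tools.** Recovering reliability from correlations at lags one and two goes back to Heise (1969). Zhu et al. (2021) use nearest neighbors as repeated labels, assuming that they share the true class. Our bridges resemble those of proximal inference (Miao et al., 2018) and are built by the iteration of Landweber (1951). Tree densities and the σ-algebras they generate are standard in graph limit theory (Grebík and Rocha, 2022).

Klusowski and Wu (2018) found the scale $N\rho^k$ for counting motifs in a vertex-sampled graph. X. Yu and Liu (2026) estimate power sums with tree statistics from pairwise judgments with a known channel. Our lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2016) and the second-moment method of Mossel et al. (2015).

## 3 Preliminary

### 3.1 Problem Formulation

A *model* consists of a standard probability space $(\Omega,\mu)$ and three measurable maps: a symmetric kernel $W:\Omega^2\to[0,D]$, features $x:\Omega\to\mathbb R^F$, and class probabilities $p:\Omega\to\Delta_C$, where $C\ge2$. For $N\ge D$, the data are generated as follows.

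- Node $i\in[N]$ has a hidden type $u_i$, drawn independently from $\mu$, and observed features $x(u_i)$.
- Given the types, each edge $ij$ is present independently with probability $W(u_i,u_j)/N$.
- Node $i$ has a one-hot label $y_i\sim\mathtt{Cat}(p(u_i))$, drawn independently given the types and edges.
- Each node joins the labeled set $\mathbb L$ independently with probability $\rho=\rho_N$.

The learner knows $D$ and $\rho$, but not the model. We put $\tilde y_i=\rho^{-1}\mathbf 1\{i\in\mathbb L\}\,y_i$, so that $\mathbb E[\tilde y_i\mid u_i]=p(u_i)$.

A *frozen GNN* is any measurable map, fixed independently of the data, that sends the rooted $L$-hop neighborhood of a node, with its features, to a vector $z_i$. Its softmax output is $\tilde p_i=\tilde p(z_i)$. It need not be accurate or continuous.

### 3.2 Uncertainty Quantification for a Frozen GNN

The true second-order distribution at $z$ is the law of $p(u_1)$ given $z_1=z$. For a bounded function $\psi$ on $\Omega$, write

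$$\overline\psi(z)=\mathbb E[\psi(u_1)\mid z_1=z],\qquad \|g\|_N=\frac1N\sum_i|g(z_i)|.$$

The dependence of $\overline\psi$ on $N$ is suppressed. Our targets are $\overline{f(p)}$ for continuous $f:\Delta_C\to\mathbb R$. For Shannon entropy $\mathrm{Ent}$, aleatoric uncertainty is $\overline{\mathrm{Ent}(p)}$, and epistemic uncertainty is the mutual information $\mathrm{Ent}(\overline p)-\overline{\mathrm{Ent}(p)}$.

A *probe* is a function $\hat g$ of $z$ fitted to the data. It *learns* $\psi$ on a class of models if $\|\hat g-\overline\psi\|_N\to0$ in probability under each model in the class.

An EPN outputs $\mathtt{Dir}(\alpha_0\tilde p)$ with $\alpha_0=C+e_{\rm total}$. A draw from this distribution has mean squared distance $(1-\|\tilde p\|^2)/(\alpha_0+1)$ from $\tilde p$. Its spread is therefore correct when $v=1/(\alpha_0+1)$ equals

$$v^*(z)=\frac{\mathbb E[\|p(u_1)-\tilde p_1\|^2\mid z_1=z]}{1-\|\tilde p(z)\|^2}.\tag{1}$$

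We allow all $v\in[0,1]$, since the correct strength can be smaller than $C$.

## 4 Methodology

### 4.1 Bridge Probes

Define the operator

$$(Sg)(u)=D^{-1}\int W(u,u')g(u')\,d\mu(u').$$

It is self-adjoint on $L^2(\mu)$ and satisfies $\|Sg\|_\infty\le\|g\|_2$. A neighbor's label measures $Sp$. We want a combination of nearby labels that measures $p$ itself.

**Patterns.** A *pattern* is a finite rooted tree $T$ in which each vertex $w$ carries a rational box $B_w\subseteq\mathbb R^F$, possibly empty or unbounded, and some vertices carry a mark $c_w\in[C]$. Its *order* is the number of marks. With the root type fixed at $u$ and the other types integrated against $\mu$, set

$$t_T(u)=\int\prod_{ww'\in E(T)}\frac{W(u_w,u_{w'})}{D}\prod_w\mathbf 1\{x(u_w)\in B_w\}\prod_{w\text{ marked}}p_{c_w}(u_w)\in[0,1].$$

We call $\int t_T\,d\mu$ the *density* of $T$. Attaching a new root applies $S$ to $t_T$. Gluing two roots, at most one of them marked, multiplies the functions and adds the orders.

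**Leave-out counts.** For a pattern with $e$ edges and a $[0,1]$-valued function $h$ of $z$, define

$$\hat I(T,h)=\frac1{ND^e}\sum_\phi h(z^\phi)\prod_w\mathbf 1\{x(u_{\phi(w)})\in B_w\}\prod_{w\text{ marked}}\tilde y_{\phi(w),c_w}.\tag{2}$$

The sum is over injective maps $\phi$ from $T$ into the graph that send edges to edges. The vector $z^\phi$ is the GNN output at the image of the root, computed after deleting the other vertices of the copy. Deletion prevents the same edges from serving as both input and measurement.

**Bridges.** List the pattern functions of order zero as $a_1,a_2,\dots$, and let them act by multiplication. Define

$$K_M=\sum_{l\le M}2^{-l}a_lS^2a_l,\qquad b_{M,c}=p_c-(I-K_M)^Mp_c.\tag{3}$$

When the power is expanded, the term $p_c$ cancels. Thus $b_{M,c}$ is a combination of order-one patterns with unmarked roots, and its coefficients do not depend on the model. We will show that $b_{M,c}\to p_c$, so that each bridge acts as one extra label for the root.

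To estimate a moment of degree $j$, the probe multiplies $j$ bridges and expands the product into patterns. It then evaluates (2) on the cells of a partition of the embedding space. Lemmas 2 and 3 specify the tuning.

### 4.2 Optimization of the Evidence

For finite-rank kernels whose range contains $p$, short paths suffice. Let

$$\hat P_l(v)=\frac1{ND^l}\sum_{\phi=(i_0,\dots,i_l)}v(z^\phi)\,\langle\tilde y_{i_0},\tilde y_{i_l}\rangle,$$

where the sum is over self-avoiding paths rooted at $i_0$. Put $\eta=(N\rho^2)^{-1/2}$, $\hat m=(\hat P_l(1))_{l\le r}$ and $\hat H=(\hat P_{l+l'}(1))_{l,l'\le r}$. Let $\hat c$ minimize $\|\hat Hc-\hat m\|^2+\eta^2\|c\|^2$. With $v_i=v(z_i)$, the proposed loss is

$$\hat{\mathcal L}(v)=\frac1N\sum_i\Big[(1-\|\tilde p_i\|^2)v_i^2-2v_i\big(\|\tilde p_i\|^2-2\langle\tilde p_i,\tilde y_i\rangle\big)\Big]-2\sum_{l=1}^r\hat c_l\hat P_l(v).\tag{4}$$

It estimates

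$$\mathcal L(v)=\mathbb E\big[(1-\|\tilde p_1\|^2)v_1^2-2v_1\|p(u_1)-\tilde p_1\|^2\big].$$

Conditionally on $z_1=z$, this is a strictly convex quadratic in $v(z)$ whose unconstrained minimizer is (1).

## 5 Theoretical Analysis

**Problem Setup.** Let $\mathcal A$ be the σ-algebra on $\Omega$ generated by patterns of order zero. It records what features and unlabeled connections say about a type. Let $\mathcal G\supseteq\mathcal A$ be generated by all patterns with an unmarked root.

**Assumption 1 (Visibility).** *Each $p_c$ belongs to $\mathcal H$, the closed span in $L^2(\mu)$ of $\{a\cdot Sg: a\in L^\infty(\mathcal A),\ g\in L^2(\mu)\}$.*

Some assumption is necessary: if $W$ and $x$ are constant, only the mean of $p$ affects the data. Assumption 1 requires no homophily, smoothness, spectral gap or minimum signal strength. It holds in the following cases (Appendix B.6):

- $S$ is injective, as for Gaussian latent-distance kernels.
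- The model is a block model with an invertible block matrix, with or without degree correction, and with arbitrary features.
- The model has mixed membership, $W(u,u')=p(u)^\top Bp(u')$, with $B$ and $\int pp^\top d\mu$ invertible.

**The Exact Value of a Label Budget.** Define

$$\mathcal R(f)=\inf_{\hat g}\ \sup_{\text{visible models}}\ \limsup_{N\to\infty}\ \mathbb E\big\|\hat g-\overline{f(p)}\big\|_N,\qquad E_k(f)=\min_{\deg Q\le k}\ \max_{\Delta_C}|f-Q|,$$

where $Q$ ranges over polynomials, and set $E_\infty(f)=0$.

**Theorem 1.** *Suppose $N\rho\to\infty$, and let $k=\sup\{j\in\mathbb N:N\rho^j\to\infty\}$. For every frozen GNN and every continuous $f$,*

$$\boxed{\ \mathcal R(f)=E_k(f).\ }$$

*A bridge probe attains the infimum. The lower bound also holds when the estimate at each node may be an arbitrary function of all the data.*

In the graph-free problem, $k$ independent labels per input reveal exactly the moments of degree at most $k$, which leaves the same error $E_k(f)$. In this sense, a graph with $N^\gamma$ labels, $0<\gamma<1$, is worth exactly $\lceil\gamma/(1-\gamma)\rceil$ labels per input.

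| Label budget | Learnable in every visible model |
|---|---|
| $N\rho\to\infty$ | mean class probabilities |
| $N\rho\gg N^{1/2}$ | covariance and total evidence |
| $N\rho\gg N^{1-1/k}$ | moments of degree at most $k$ |
| $N\rho=N^{1-o(1)}$ | every $\overline{f(p)}$ |

Each threshold is sharp. For Shannon mutual information, the minimax error is $E_k(\mathrm{Ent})=\Theta_C(k^{-2})$. Between $N^{1/2}$ and $N^{2/3}$ labels, the quantity that an EPN reports is learnable, while third moments in general are not.

**Learning without Visibility.** Theorem 1 is a worst-case statement. The next result applies to every model and identifies easier instances.

**Theorem 2.** *Let $f$ be continuous. On the class of all models:*

*(a) If $N\rho\to\infty$, a probe learns $f(\mathbb E[p\mid\mathcal A])$.*

*(b) If $N\rho^j\to\infty$ for all $j$, a probe learns $f(\mathbb E[p\mid\mathcal G])$.*

*Under Assumption 1, $\mathbb E[p\mid\mathcal G]=p$. If a type consists of a block and a feature vector, $W$ is given by an invertible block matrix, and the blocks have distinct feature distributions, then $\mathbb E[p\mid\mathcal A]=p$.*

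Thus, in such contextual block models, any diverging number of labels yields the correct uncertainty decomposition, however weak the features are.

**EPN Optimized with the Path Loss.** Let $m_l=\sum_c\langle p_c,S^lp_c\rangle$ and $H=(m_{l+l'})_{l,l'\le r}$. Let $\mathcal M(r,\sigma)$ be the class of models in which $p=\sum_{l=1}^rc_lS^lp$ for some $\|c\|\le1/\sigma$, and $H$ has no eigenvalue in $(0,\sigma)$. Every model with $S$ of finite rank and each $p_c\in\operatorname{range}S$ lies in such a class. To see this, use the polynomial $1-\prod_\lambda(1-t/\lambda)$, with $\lambda$ ranging over the nonzero eigenvalues of $S$.

**Theorem 3.** *Suppose $\eta=(N\rho^2)^{-1/2}\to0$.*

*(a) Uniformly over $\mathcal M(r,\sigma)$ and over deterministic $[0,1]$-valued $v$,*

$$\sum_l\hat c_l\hat P_l(v)=\mathbb E\big[v(z_1)\|p(u_1)\|^2\big]+O_P(\eta),\qquad \hat{\mathcal L}(v)=\mathcal L(v)+O_P(\eta).$$

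*(b) Let $r\ge2$ and let $\sigma$ be small enough in terms of $r$ and $D$. For large $N$, every estimator of $\mathbb E\|p(u_1)\|^2$ has error at least $\eta/2$ with probability at least $1/4$ under some model in $\mathcal M(r,\sigma)$.*

With $n$ labels, the optimal rate is therefore $\sqrt N/n$. It agrees with the familiar $n^{-1/2}$ only when a constant fraction of the nodes is labeled.

**Two Communities.** The $\sqrt N$ barrier is not confined to nearly uninformative graphs. Take uniform types $s\in\{\pm1\}$, no features, and

$$W=d(1+\lambda ss'),\qquad p=\Big(\frac{1+\theta s}2,\frac{1-\theta s}2\Big).$$

Here $d>0$ and $0<|\lambda|<1$ are known, and $\theta\in[0,1]$ is unknown. By symmetry, a calibrated GNN outputs $(\frac12,\frac12)$, and then $v^*=\theta^2$.

**Theorem 4.** *If $d\lambda^2<1$, then $\theta^2$ can be estimated consistently if and only if $N\rho^2\to\infty$. If $d\lambda^2>1$, it can be estimated consistently if and only if $N\rho\to\infty$.*

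**Left-Out Classes.** Let $\omega:\Omega\to\{0,1\}$ indicate the in-distribution types, with $\int\omega\,d\mu>0$. Suppose that these nodes are labeled with probability $\kappa\rho$ for an unknown constant $\kappa\in(0,1]$, and that OOD nodes are never labeled. Without a graph, the OOD proportion is identified only under an extra condition such as irreducibility (Blanchard et al., 2010).

**Corollary 1.** *On the class of such models with $\omega\in\mathcal H$, a probe can learn $\mathbb P(\text{node }i\text{ is OOD}\mid z_i)$ if and only if $N\rho^2\to\infty$.*

No separation between in-distribution and OOD embeddings is required. All proofs are in Appendix B.

## 6 Conclusion

One sparse graph can teach a probe the true uncertainty of a frozen GNN. The label budget determines exactly how much of the second-order distribution is available in the worst case, and restricting the learner to a probe does not increase that worst-case error.

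The results have limits. The general probe is an asymptotic construction whose convergence speed depends on the model, and we prove a uniform rate only for the path loss. We assume that labels are sampled at random and that the GNN is fixed independently of the probing data. Theorem 4 does not cover $d\lambda^2=1$. We report no experiments.

# Supplementary Materials

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $N,\rho,D$ | number of nodes, label rate, bound on the kernel |
| $S$ | integral operator of $W/D$ |
| $z_i,\tilde p_i$ | frozen embedding and prediction |
| $\overline\psi$ | conditional mean of $\psi(u_1)$ given $z_1$ |
| $t_T,\hat I(T,h)$ | pattern function and leave-out count |
| $b_{M,c}$ | bridge for class $c$ |
| $E_k(f)$ | best uniform approximation error of degree $k$ |

## B Theoretical Analysis

We begin with three tools that hold for all models and all frozen GNNs.

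**Lemma 1 (Counting).** *If $T$ has order $j$, then for every measurable $h$ with values in $[0,1]$,*

$$\mathbb E\Big(\hat I(T,h)-\mathbb E[h(z_1)t_T(u_1)]\Big)^2=O\Big(\frac1{N\rho^j}\Big).$$

*The implied constant depends only on $T$, $D$ and $L$.*

*Proof.* Let $T$ have $e$ edges. We may assume $N>e$.

*Bias.* Fix an injective map $\phi$. Given the root's type, $z^\phi$ is independent of the other types in the image, of the edges inside the image, and of the labels in the image. Hence

$$\mathbb E\hat I(T,h)=\frac{N(N-1)\cdots(N-e)}{N^{e+1}}\ \mathbb E[h(z_1^-)t_T(u_1)],$$

where $z_1^-$ is computed after deleting nodes $2,\dots,e+1$. We have $z_1^-=z_1$ unless a deleted node is within distance $L$ of node 1. By counting paths, this event has probability at most $e\sum_{l\le L}D^l/N$. The bias is thus $O(1/N)$.

*Variance from the labels.* Condition on the types and the graph. Summands of (2) with disjoint images are independent, and each summand has second moment at most $\rho^{-j}$. The number of intersecting pairs of copies is at most $\sum_i|\mathcal B_e(i)|^{2e+2}$, where $\mathcal B_e(i)$ is the ball of radius $e$ around $i$.

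Ball sizes are dominated by finitely many generations of a branching process with $\mathrm{Bin}(N,D/N)$ offspring. All their moments are therefore bounded in $N$. The expected conditional variance of $\hat I$ is $O(1/(N\rho^j))$.

*Variance from the graph.* Let $Y=ND^e\,\mathbb E[\hat I\mid\text{types, graph}]$. It is a sum over $\phi$ of terms in $[0,1]$. Generate edge $ii'$ when an independent uniform variable $\xi_{ii'}$ is at most $W(u_i,u_{i'})/N$. Then $Y$ is a function of the independent blocks $(u_i,(\xi_{ii'})_{i'<i})$.

Resample block $i$. Consider the graph of pairs whose uniform variable is at most $D/N$ before or after resampling. Its edges are independent, with probabilities at most $2D/N$. A term of $Y$ can change only if its image lies within distance $L+e$ of $i$ in this graph. The change in $Y$ is therefore at most $|\mathcal B_{L+e}(i)|^{e+1}$, which has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}Y=O(N)$. ∎

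**The local limit.** Fix a rooted tree $\tau$ of depth at most $L$ with $n$ vertices. The event that the $L$-hop neighborhood of node 1 has shape $\tau$ and types $(u_w)$ has symmetrized density

$$\frac{(N-1)\cdots(N-n+1)}{|\mathrm{Aut}\,\tau|}\prod_{\text{edges}}\frac WN\prod_{\text{non-edges}}\Big(1-\frac WN\Big)\Big[\int\!\!\prod_{\mathrm{depth}(w)<L}\!\!\Big(1-\frac{W(u_w,u')}N\Big)d\mu(u')\Big]^{N-n}.$$

This converges pointwise to

$$|\mathrm{Aut}\,\tau|^{-1}\prod_{\text{edges}}W\cdot\exp\Big(-\sum_{\mathrm{depth}(w)<L}\int W(u_w,u')\,d\mu(u')\Big).$$

The limit is the density of the branching process in which the children of $u$ form a Poisson process with intensity $W(u,u')\,d\mu(u')$. By Scheffé's lemma, $(u_1,z_1)$ converges in total variation. We mark limiting quantities with a subscript $\infty$.

For bounded $\psi$ and $g_0$, we have $\mathbb E|\overline\psi(z_1)-g_0(z_1)|=\sup_{|h|\le1}\mathbb E[h(z_1)(\psi(u_1)-g_0(z_1))]$. Consequently,

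$$\mathbb E|\overline\psi(z_1)-g_0(z_1)|\longrightarrow\mathbb E_\infty|\overline\psi_\infty-g_0|.\tag{5}$$

Call a pattern *affordable* if its order $j$ satisfies $N\rho^j\to\infty$.

**Lemma 2 (Limits).** *Fix a class of models. The formulas below must not depend on the model.*

*(a) If each $\vartheta_M$ is a polynomial in finitely many affordable densities, and $\vartheta_M\to\vartheta$ in every model, then $\vartheta$ has a consistent estimator.*

*(b) Let $\psi_M=\sum_Tc_{M,T}t_T$ be finite sums over affordable patterns, with coefficients that are polynomials as in (a). If, in every model, $\psi_M\to\psi$ in $L^1(\mu)$ and $\psi$ is bounded, then a probe learns $\psi$.*

*Proof.* For fixed $M$, Lemma 1 shows that the plug-in estimate of $\vartheta_M$ converges in probability, uniformly over models. Choose $N_M$ so that, for $N\ge N_M$, its error exceeds $1/M$ with probability at most $1/M$. Use $M(N)=\max\{M\le N:N_M\le N\}$, which tends to infinity. This proves (a).

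For (b), take increasing finite partitions $\mathcal C_M$ that generate the Borel sets of the embedding space. Let $\hat\pi(A)$ be the fraction of nodes with $z_i\in A$. On a cell $A\in\mathcal C_M$, set

$$\hat g_M=\frac{\sum_T\hat c_{M,T}\hat I(T,\mathbf 1_A)}{\hat\pi(A)},\qquad g_M=\mathbb E[\psi_M(u_1)\mid z_1\in A],$$

using plug-in coefficients, and using the value zero on empty or null cells respectively. For fixed $M$, the function $g_M$ is bounded uniformly over models, and

$$\|\hat g_M-g_M\|_N\le\sum_A\Big|\sum_T\hat c_{M,T}\hat I(T,\mathbf 1_A)-g_M(A)\hat\pi(A)\Big|.$$

By Lemma 1, this tends to zero in probability, uniformly over models. As in (a), it still does so along some $M(N)\to\infty$.

It remains to compare $g_M$ with $\overline\psi$. Given $\epsilon>0$, martingale convergence provides $M_0$ and a bounded $\mathcal C_{M_0}$-measurable $g_0$ with $\mathbb E_\infty|\overline\psi_\infty-g_0|\le\epsilon$. For $M\ge M_0$, Jensen's inequality gives

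$$\mathbb E\|g_M-\overline\psi\|_N\le\|\psi_M-\psi\|_1+2\,\mathbb E|\overline\psi(z_1)-g_0(z_1)|.$$

By (5), the limit superior along $M(N)$ is at most $2\epsilon$. ∎

The third tool is a form of the selection method of Lepski (1990).

**Lemma 3 (Selection).** *Suppose that each bounded function $\psi_l$, $l\ge1$, can be learned and that each number $\delta_l\ge0$ has a consistent estimator. If, in every model, $\psi$ is bounded, $\|\psi-\psi_l\|_1\le\delta_l$ and $\liminf_l\delta_l=0$, then $\psi$ can be learned.*

*Proof.* Let $\hat g_l$ and $\hat\delta_l\ge0$ be the estimators. Consider the $\|\cdot\|_N$-balls with centers $\hat g_l$ and radii $\hat\delta_l+1/l$. Take the largest $J\le N$ for which the first $J$ balls have a common point, and output such a point.

For fixed $l$, Lemma 1 for the one-vertex pattern and Jensen's inequality give $\|\overline{\psi_l}-\overline\psi\|_N\le\delta_l+o_P(1)$. So, for fixed $l_0$, the first $l_0$ balls all contain $\overline\psi$ with probability tending to one. On that event $J\ge l_0$, and the output is within $2(\hat\delta_{l_0}+1/l_0)$ of $\overline\psi$. The limit of this bound can be made arbitrarily small by the choice of $l_0$. ∎

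### B.1 Theorem 1

**Proposition 1 (Universal Bridge).** *In every model, $\|b_{M,c}\|_\infty\le M$, and $b_{M,c}$ converges in $L^2(\mu)$ to the orthogonal projection of $p_c$ onto $\mathcal H$.*

*Proof.* Let $K=\sum_{l\ge1}2^{-l}a_lS^2a_l$. Then $0\preceq K_M\preceq K\preceq I$, $\|K-K_M\|\le2^{-M}$, and

$$\langle g,Kg\rangle=\sum_l2^{-l}\|S(a_lg)\|_2^2.$$

Thus $Kg=0$ exactly when $g$ is orthogonal to $a_lSg'$ for all $l$ and $g'$.

The functions $a_l$ include 1 and are closed under products. By the functional monotone class theorem, their span is dense in $L^2(\mathcal A)$. Since every $Sg'$ is bounded, it follows that $\ker K=\mathcal H^\perp$.

By the spectral theorem, $(I-K)^M$ converges strongly to the projection onto $\ker K$. Also, $\|(I-K)^M-(I-K_M)^M\|\le M2^{-M}$. This proves the convergence. The bound follows from $b_{M,c}=K_M\sum_{i=0}^{M-1}(I-K_M)^ip_c$ and $\|K_Mg\|_\infty\le\|g\|_2$. ∎

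*Proof of the upper bound.* Consider a monomial $\psi=p_{c_1}\cdots p_{c_j}$ with $j\le k$. For $j\le1$, it is itself an affordable pattern function, and Lemma 2 applies. Suppose $j\ge2$. Convergence in $L^2$ does not by itself control a product of bridges, so we choose their indices from the data.

Put $\epsilon_{M,c}=\|p_c-b_{M,c}\|_2$. Assumption 1 and Proposition 1 give $\epsilon_{M,c}\to0$ and

$$\epsilon_{M,c}^2=\lim_{M'\to\infty}\|b_{M',c}-b_{M,c}\|_2^2.$$

Each squared norm on the right is a fixed combination of densities of order two. By Lemma 2(a), $\epsilon_{M,c}$ has a consistent estimator.

For a tuple $(M_1,\dots,M_j)$, the product $\prod_ib_{M_i,c_i}$ is a fixed combination of patterns of order $j$. It can be learned by Lemma 2(b). Replacing one factor at a time gives

$$\Big\|\psi-\prod_{i=1}^jb_{M_i,c_i}\Big\|_1\le\sum_{i=1}^jM_1\cdots M_{i-1}\,\epsilon_{M_i,c_i}.$$

The right side has a consistent estimator. It can be made arbitrarily small by choosing first $M_1$, then $M_2$, and so on. List the tuples so that each appears infinitely often, and apply Lemma 3. This learns $\psi$.

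By linearity, $Q(p)$ can be learned for every polynomial $Q$ of degree at most $k$. For finite $k$, take a best approximation $Q$ of $f$, so that $|\overline{Q(p)}-\overline{f(p)}|\le E_k(f)$. For $k=\infty$, apply Lemma 3 once more, with polynomials within $\delta_l=1/l$ of $f$.

Finally, clip the probe to $[\min f,\max f]$. This cannot increase its error, and it turns the bound in probability into a bound in expectation. ∎

**The hard models.** Let $\nu$ be a distribution on $\Delta_C$ with mean $\bar u$ and covariance $\Sigma$. For $0<\beta\le\min(D,1/6)$, take $\Omega=\Delta_C$, $\mu=\nu$, $p(u)=u$, constant features, and

$$W(u,u')=D-\beta+\beta\Big(\frac12+\frac14\langle u-\bar u,u'-\bar u\rangle\Big).\tag{6}$$

The simplex has diameter $\sqrt2$, so the expression in parentheses lies in $[0,1]$. We have

$$S1=1-\frac\beta{2D},\qquad S(p-\bar u)=\frac\beta{4D}\Sigma(p-\bar u).\tag{7}$$

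Since $p-\bar u\in\operatorname{range}\Sigma$ almost surely, each $p_c$ lies in the range of $S$. These models are therefore visible. Write $P_\nu$ for the law of the data.

**Proposition 2 (Indistinguishability).** *Suppose that $\nu_0$ and $\nu_1$ have the same moments up to degree $k\ge1$. There is a constant $A_k$, depending only on $k$, such that, with $\Lambda=A_k\beta N\rho^{k+1}$,*

$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le\beta+\min\Big\{\Lambda,\ \sqrt{\Lambda\,\mathrm{KL}(\nu_1\|\nu_0)/2}\Big\}.$$

*Proof.* Generate the graph in two stages. First, independently of the types, declare each pair *background* with probability $(D-\beta)/N$, *informative* with probability $\beta/N$, and empty otherwise. Next, with $q_i=u_i-\bar u$, give each informative pair a sign $\zeta_{ij}\in\{\pm1\}$ with probability

$$\tfrac12\big(1+\tfrac12\zeta_{ij}\langle q_i,q_j\rangle\big).$$

The background pairs and the positive informative pairs form a graph with kernel (6). Reveal both stages to the learner, which can only increase total variation.

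Condition on the first stage and on $\mathbb L$. Their law is the same under both hypotheses. The informative pairs form a graph $G'\sim G(N,\beta/N)$, and the signs and labels on different components of $G'$ are independent. The probability that $G'$ has a cycle is at most $\sum_{l\ge3}\beta^l/(2l)\le\beta$.

Let $\Gamma$ be a tree component with at most $k$ labeled nodes. The probability of given signs and of labels $(c_i)$ on $\Gamma$ is

$$2^{-|E(\Gamma)|}\sum_{E'\subseteq E(\Gamma)}\mathbb E\Big[\prod_{ij\in E'}\tfrac12\zeta_{ij}\langle q_i,q_j\rangle\prod_{i\in\Gamma\cap\mathbb L}u_{i,c_i}\Big].$$

If $E'$ has an unlabeled leaf, its term vanishes, because $\mathbb Eq_i=0$. Otherwise, every branch of $E'$ at a node $i$ contains a labeled leaf, and these leaves are distinct from each other and from $i$. Hence

$$\deg_{E'}(i)+\mathbf 1\{i\in\mathbb L\}\le k.$$

The integrand therefore has degree at most $k$ in each of the independent variables $u_i$. Its expectation is the same under both hypotheses, so the observations on $\Gamma$ have the same law.

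Let $Z$ count the nodes whose component has more than $k$ labeled nodes. When $G'$ is a forest, the conditional total variation is at most $\mathbf 1\{Z>0\}$. By data processing and Pinsker's inequality, it is also at most $\sqrt{Z\,\mathrm{KL}(\nu_1\|\nu_0)/2}$.

For the component $\Gamma_1$ of node 1, Cayley's formula gives

$$\mathbb P(|\Gamma_1|\ge n)\le\binom{N-1}{n-1}n^{n-2}\Big(\frac\beta N\Big)^{n-1}\le(\mathrm e\beta)^{n-1}.$$

Since $\mathrm e\beta<1/2$,

$$\mathbb EZ\le N\rho^{k+1}\,\mathbb E\binom{|\Gamma_1|}{k+1}\le N\rho^{k+1}\sum_{n\ge2}n^{k+1}(\mathrm e\beta)^{n-1}\le A_k\beta N\rho^{k+1}.$$

Averaging the conditional bounds and applying Jensen's inequality completes the proof. ∎

*Proof of the lower bound.* We may assume that $k<\infty$ and $E_k(f)>0$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates the polynomials of degree at most $k$ and integrates $f$ to $E_k(f)$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_1,\nu_0$ with the same moments up to degree $k$. The numbers $\vartheta_a=\int f\,d\nu_a$ satisfy $\vartheta_1-\vartheta_0=2E_k(f)$.

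In model (6), the expected degree does not depend on the type, and the features are constant. The shape of the limiting tree is thus independent of the root's type. By (5), $\mathbb E_a\|\overline{f(p)}-\vartheta_a\|_N\to0$ for every frozen GNN.

Given any procedure, let $\hat\vartheta$ be the average of its node estimates. Its risk under $\nu_a$ is at least $\mathbb E_a|\hat\vartheta-\vartheta_a|-o(1)$. Moreover,

$$\mathbb E_0|\hat\vartheta-\vartheta_0|+\mathbb E_1|\hat\vartheta-\vartheta_1|\ge2E_k(f)\big(1-\mathrm{TV}(P_{\nu_0},P_{\nu_1})\big).$$

By the definition of $k$, we have $N\rho^{k+1}\le A$ along a subsequence, for some finite $A$. By Proposition 2, one of the two fixed models has limiting upper risk at least $E_k(f)(1-\beta-A_kA\beta)$. Letting $\beta\downarrow0$ in the supremum over models proves the theorem. ∎

**Shannon uncertainty.** The term $\mathrm{Ent}(\overline p)$ can be learned whenever $k\ge1$, so mutual information has the same minimax error as $\overline{\mathrm{Ent}(p)}$. The best degree-$k$ approximation error of $t\log t$ on $[0,1]$ is $\Theta(k^{-2})$; see Wu and Yang (2016). Summing over classes gives $E_k(\mathrm{Ent})=O_C(k^{-2})$. For the reverse bound, restrict to $(t,1-t,0,\dots,0)$ with $t\le1/2$. There $(1-t)\log(1-t)$ is analytic and has exponentially small approximation error, while rescaling shows that the error for $t\log t$ is halved.

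### B.2 Theorem 2

*Proof.* List as $t_1,t_2,\dots$ the pattern functions of order zero for (a), or those with an unmarked root for (b). Either family contains 1 and is closed under products. Its span is dense in $L^2(\mathcal F)$, where $\mathcal F=\mathcal A$ or $\mathcal G$ respectively. Define

$$J_Mg=\sum_{l\le M}2^{-l}\langle t_l,g\rangle t_l,\qquad q_{M,c}=p_c-(I-J_M)^Mp_c.$$

The limiting operator $J_\infty$ has kernel $L^2(\mathcal F)^\perp$. The argument of Proposition 1 therefore gives $\|q_{M,c}\|_\infty\le M$ and $q_{M,c}\to\mathbb E[p_c\mid\mathcal F]$ in $L^2$. Each $q_{M,c}$ is a combination of $t_1,\dots,t_M$, with coefficients polynomial in the densities $\langle t_l,t_{l'}\rangle$ and $\langle t_l,p_c\rangle$. In case (a), these densities have order at most one.

Extend $f$ to a bounded, uniformly continuous function on $\mathbb R^C$. Choose a polynomial $Q_M$ within $1/M$ of it on $[-M,M]^C$. Then $Q_M(q_M)\to f(\mathbb E[p\mid\mathcal F])$ in $L^1$. All the patterns involved are affordable, so Lemma 2(b) proves (a) and (b).

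Under Assumption 1, $p$ is a limit of the $\mathcal G$-measurable bridges, so $\mathbb E[p\mid\mathcal G]=p$.

For the block model, discard blocks of mass zero, and let $V$ be the space of $\mathcal A$-measurable functions of the block $s$. The operator $S$ preserves $L^2(\mathcal A)$ and is invertible on functions of $s$. Hence it maps the finite-dimensional space $V$ onto itself. For a box $B$, let $g_B(s)=\mathbb P(x\in B\mid s)$. Then $Sg_B=S\mathbf 1\{x\in B\}\in V$, so $g_B\in V$. These functions separate the blocks. Thus both $s$ and $x$ are $\mathcal A$-measurable, and so is $p$. ∎

### B.3 Theorem 3

*Proof of (a).* Let $m=(m_1,\dots,m_r)$. Taking inner products of $p=\sum_lc_lS^lp$ with $S^{l'}p$ gives $Hc=m$. By Lemma 1, $\hat H-H$ and $\hat m-m$ are $O_P(\eta)$. The objective defining $\hat c$ is therefore $O_P(\eta^2)$ at $c$, and hence also at $\hat c$. It follows that $\|\hat c\|=O_P(1)$ and $\|H(\hat c-c)\|=O_P(\eta)$.

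Since $H$ is the Gram matrix of $Sp,\dots,S^rp$,

$$\Big\|\sum_l\hat c_lS^lp-p\Big\|_2^2=(\hat c-c)^\top H(\hat c-c)\le\sigma^{-1}\|H(\hat c-c)\|^2=O_P(\eta^2).$$

Lemma 1 also gives $\hat P_l(v)=\mathbb E[v(z_1)\langle p(u_1),S^lp(u_1)\rangle]+O_P(\eta)$. Multiply by $\hat c_l$, sum over $l$, and apply the Cauchy–Schwarz inequality to obtain the first claim. The other terms in (4) are one-vertex counts of order at most one, so their errors are also $O_P(\eta)$. ∎

*Proof of (b).* Place $\nu_0$ and $\nu_1$ on the points $e_1$, $(e_1+e_2)/2$, $e_2$, with weights

$$(\tfrac13,\tfrac13,\tfrac13)\qquad\text{and}\qquad(\tfrac13+\eta,\tfrac13-2\eta,\tfrac13+\eta).$$

Their means agree, their values of $\mathbb E\|p\|^2$ differ by $\eta$, and $\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)=18\eta^2$. Proposition 2 with $k=1$ bounds the total variation by $\beta+3\sqrt{A_1\beta}$. This is at most $1/2$ for a small fixed $\beta$. The two error probabilities then sum to at least $1/2$.

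It remains to check that both models belong to the class. Their covariances have rank one, with $\operatorname{tr}\Sigma\in[1/3,1/2]$ for large $N$. By (7), $\bar u$ and $p-\bar u$ are eigenfunctions of $S$, with eigenvalues

$$\lambda_0=1-\frac\beta{2D}\ge\frac12,\qquad \lambda_1=\frac{\beta\operatorname{tr}\Sigma}{4D}\in\Big[\frac\beta{12D},\frac18\Big].$$

The polynomial $1-(1-t/\lambda_0)(1-t/\lambda_1)$ supplies bounded coefficients $c$. With $w_a=(\lambda_a,\dots,\lambda_a^r)^\top$, we have $H=\|\bar u\|^2w_0w_0^\top+(\operatorname{tr}\Sigma)w_1w_1^\top$. This matrix has rank two, and by compactness its nonzero eigenvalues are bounded away from zero. ∎

### B.4 Theorem 4

*Proof.* We have $m_1=d(1+\lambda\theta^2)/(2D)$, so $N\rho^2\to\infty$ suffices by Lemma 1. If $N\rho\not\to\infty$, then along a subsequence there are no labels with probability bounded away from zero. On that event the data do not depend on $\theta$, so consistency is impossible. Two implications remain.

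*Below the threshold.* Let $\mathbb Q$ generate $G(N,d/N)$ together with independent uniform labels, revealed at rate $\rho$. Encode labels as $\pm1$. The likelihood ratio of the model with respect to $\mathbb Q$ is

$$\mathsf L_\theta=\mathbb E_s\Big[\mathsf L_s(G)\prod_{i\in\mathbb L}(1+\theta s_iy_i)\Big],$$

where $\mathsf L_s(G)$ is the likelihood ratio of the graph given the types. Introduce an independent copy $s'$ of the types. Put $\tau_i=s_is_i'$ and $a=d\lambda^2/(1-d/N)$, which stays bounded below one for large $N$. Independence under $\mathbb Q$ gives

$$\mathbb E_{\mathbb Q}(\mathsf L_\theta-\mathsf L_0)^2=\mathbb E_\tau\Big[\prod_{i<j}\Big(1+\frac{a\tau_i\tau_j}N\Big)\Big(\prod_i(1+\rho\theta^2\tau_i)-1\Big)\Big].$$

As a polynomial in $\tau$, the integrand has nonnegative coefficients. They are at most the corresponding coefficients of

$$\exp\Big(\frac a{2N}\big(\textstyle\sum_i\tau_i\big)^2\Big)\Big(\exp\big(\rho\theta^2\textstyle\sum_i\tau_i\big)-1\Big).$$

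The expectation of a monomial in independent uniform signs lies between zero and its expectation in independent standard Gaussians. Evaluating the Gaussian integral yields

$$4\,\mathrm{TV}(P_\theta,P_0)^2\le(1-a)^{-1/2}\Big[\exp\Big(\frac{\theta^4N\rho^2}{2(1-a)}\Big)-1\Big].$$

If $N\rho^2$ is bounded along a subsequence, a small fixed $\theta>0$ keeps the total variation below $1/2$ there. No estimator can then be consistent at both $0$ and $\theta$.

*Above the threshold.* We use the weak recovery theorem (Mossel et al., 2018; see also Massoulié, 2014). It states that, if $d\lambda^2>1$, an algorithm that sees only the graph returns $\hat s\in\{\pm1\}^N$ such that $R=N^{-1}\sum_i\hat s_is_i$ satisfies $|R|\ge R_0$ with probability tending to one, for a constant $R_0>0$.

Hold out each edge independently with a fixed probability $\epsilon>0$ such that $(1-\epsilon)d\lambda^2>1$, and compute $\hat s$ from the retained graph. Condition on that graph, on $\hat s$ and on the types. Each non-edge of the retained graph is then a held-out edge independently, with probability $\epsilon W/N+O(N^{-2})$. There are $O_P(N)$ retained edges, so Chebyshev's inequality gives

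$$U=\frac2{\epsilon dN}\sum_{ij\text{ held out}}\hat s_i\hat s_j-\Big(\frac1N\sum_i\hat s_i\Big)^2=\lambda R^2+o_P(1),$$

$$U'=\frac1N\sum_i\hat s_i(\tilde y_{i,1}-\tilde y_{i,2})=\theta R+O_P\big((N\rho)^{-1/2}\big).$$

Hence $\lambda U'^2/U\to\theta^2$ in probability whenever $N\rho\to\infty$. ∎

### B.5 Corollary 1

*Proof.* The variables $\rho^{-1}\mathbf 1\{i\in\mathbb L\}$ are distributed, jointly with the graph, as the first coordinates $\tilde y_{i,1}$ in a model with $p_1=\kappa\omega$. The counts for that coordinate use no other label information.

Suppose $N\rho^2\to\infty$. Lemma 2 learns $p_1$ and estimates $\int p_1\,d\mu$. By Proposition 1, it also estimates $\int p_1^2\,d\mu=\lim_M\|b_{M,1}\|_2^2$. Because $\omega^2=\omega$,

$$\kappa=\frac{\int p_1^2\,d\mu}{\int p_1\,d\mu},\qquad\mathbb P(\text{OOD}\mid z)=1-\frac{\overline{p_1}(z)}\kappa.$$

The plug-in probe therefore learns the OOD probability.

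Conversely, suppose that $N\rho^2$ is bounded along a subsequence. In model (6), let $\nu_0$ be the point mass at $(e_1+e_2)/2$, and let $\nu_1$ be uniform on $\{e_1,e_2\}$. Erase all labels of class 2. The first model becomes an instance with $\kappa=1/2$ and no OOD types. The second becomes an instance with $\kappa=1$ and OOD mass $1/2$. In both, $\omega\in\operatorname{range}S\subseteq\mathcal H$.

For small $\beta$, Proposition 2 with $k=1$ keeps their total variation below $1/2$ along the subsequence. The node average of a consistent probe would distinguish them with probability tending to one, a contradiction. ∎

### B.6 Examples for Assumption 1

If $S$ is injective, self-adjointness makes its range dense, so $\mathcal H=L^2(\mu)$.

For a degree-corrected block model, write $u=(s,w,x)$ and $W=ww'B_{ss'}$. Assume that $B$ is invertible, that every block has positive mass, and that $w$ is bounded away from zero and infinity. The range of $S$ then contains $w\mathbf 1\{s=s_0\}$ for every block $s_0$. Also, $S1=w\,d_s$ with $d_s>0$, and $S1$ is $\mathcal A$-measurable. On block $s_0$, the function $p_c/w$ thus agrees with a bounded function of $(S1,x)$. Multiplying by $w\mathbf 1\{s=s_0\}$ and summing over blocks gives $p_c\in\mathcal H$.

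For mixed membership, $Sg=D^{-1}p^\top B\int pg\,d\mu$. The two invertibility conditions make $B\int pg\,d\mu$ range over all of $\mathbb R^C$. Hence every $p_c$ lies in the range of $S$.
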